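\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\usepackage[mathscr]{euscript}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{question}{Open Question}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tri}[1]{\langle #1\rangle}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Cal}{\mathsf{Cal}}
\DeclareMathOperator{\Res}{\mathsf{Res}}
\DeclareMathOperator{\vol}{vol}

\title{Approachability in Small Space:\\
A Tight Time--Space Tradeoff and Applications to Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
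Pseudonorm approachability reduces the state of an approachability
algorithm from $d$ numbers, one per constraint, to $nm$ numbers, where
$n$ and $m$ are the dimensions of the action set and the loss set. In
problems such as calibration, however, $n$ is itself very large. We show
that the dependence on $n$ can be removed, and we determine the price.
Every bilinear approachability problem can be solved to accuracy $\eps$
with $O(m^3\log^3(m/\eps))$ bits of memory in
$\exp(O(m\log^2(m/\eps)))$ rounds. More generally, for every convex loss
set of dimension $m\ge2$, the worst-case number of rounds $T$ needed by a
deterministic learner with $S$ bits satisfies
\[
\log T\cdot\log S=\Theta\bigl(m\log^2(1/\eps)\bigr).
\]
The constants are absolute, and $S$ may range from
$m^{O(m)}\mathrm{polylog}(1/\eps)$ to a small power of $1/\eps$. In
particular, polylogarithmic memory permits a quasi-polynomial number of
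rounds but not a polynomial number. In dimension one there is no such
tradeoff. Our algorithm runs the stages of a cutting-plane method on
separate time scales. As an application, we obtain an $\eps$-calibrated
forecaster for $K$ outcomes whose total space and time per round are both
polynomial in $K$ and $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

The approachability theorem of \citet{Blackwell} lets a player in a
repeated game satisfy many constraints at once, on average over time. It
yields algorithms for external regret, swap regret and calibration. These
algorithms record the cumulative violation of each constraint, which is
impractical when the number $d$ of constraints is large.

\citet{Dann23} addressed this problem for bilinear payoffs. If actions
have dimension $n$ and losses have dimension $m$, all $d$ violations are
determined by the matrix $\sum_t p_t\otimes\ell_t$. Their pseudonorm
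framework works directly with this matrix, so the learner stores $nm$
numbers however large $d$ is.

This does not help when the action set is the source of the difficulty.
In calibration, an action is a distribution over a grid of forecasts, and
$n$ is of order $(1/\eps)^m$. The matrix is then the familiar table with
one error vector per grid point. Similarly, in a large game against an
opponent with few actions, $n$ can be huge while $m$ is constant. Does the
learner have to keep this table?

Tree-based forecasters \citep{Peng25,FGMS25} avoid the table, but they
take a number of rounds exponential in $1/\eps$. Even their round counter
occupies $\mathrm{poly}(1/\eps)$ bits. To our knowledge, no method using
$\mathrm{polylog}(1/\eps)$ bits was known even for $m=2$. Nor was it
known whether saving memory must slow the learner down. We answer both
questions.

\subsection{Main results}

Let $\sL$ be a convex body of dimension $m$. We write $T^*(\sL,\eps,S)$
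for the least number of rounds in which a forecaster with $S$ bits of
memory can guarantee average calibration error $\eps$ over $\sL$. Up to a
constant factor in $\eps$, this is also the number of rounds needed for
the hardest approachability problem with loss set $\sL$
(Lemma~\ref{lem:equiv}).

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for
every convex body $\sL$ of dimension $m\ge2$ and every $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $S\ge Cm^3\log^3(m/\eps)$, then
$\log T^*(\sL,\eps,S)\le Cm\log^2(m/\eps)$.
\item[(b)] If $m^{Cm}\log^C(1/\eps)\le S\le 1/\eps$, then
$\displaystyle\log T^*(\sL,\eps,S)\le\frac{Cm\log^2(1/\eps)}{\log S}$.
\item[(c)] If $m\log(1/\eps)\le S\le\eps^{-c}$, then
$\displaystyle\log T^*(\sL,\eps,S)\ge\frac{cm\log^2(1/\eps)}{\log S}$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) match in all three parameters. Part (a) matches (c) up
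to a factor $\log S$ when the memory is polynomial in $m$ and
$\log(1/\eps)$. The theorem and its proof have the following
consequences.

\begin{itemize}
\item Any bilinear approachability problem can be solved with memory and
horizon independent of both $n$ and $d$. For fixed $m\ge2$ and
$\mathrm{polylog}(T)\le S\le T$, the optimal worst-case regret is
\[
T\cdot\exp\Bigl(-\Theta\bigl(\sqrt{\log T\,\log S}\bigr)\Bigr)
\]
(Corollary~\ref{cor:rate}). Polynomial rates are therefore available with
$T^\alpha$ bits for any $\alpha>0$, and unavailable with $T^{o(1)}$ bits.

\item For $K$ outcomes there is an $\eps$-calibrated forecaster that uses
$\mathrm{poly}(K,\log(1/\eps))$ space and time per round, against an
adaptive adversary (Theorem~\ref{thm:efficient}).

\item The tradeoff begins exactly at $m=2$. On an interval,
$O(\log(1/\eps))$ bits and $\mathrm{poly}(1/\eps)$ rounds suffice
simultaneously (Section~\ref{sec:one}).
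\end{itemize}

As in \citet{Dann23}, a learner's mixed action is a deterministic function
of the past losses, and the losses range over a convex set. Our lower
bound uses both features of this model. Our upper bounds also apply when
forecasts are sampled and outcomes are discrete.

\subsection{Related Work}

\citet{ABH11} reduced approachability to online linear optimization.
\citet{Dann23} gave the $nm$-dimensional representation from which we
start. The response-based algorithm used by \citet{AFFLS26} for linear
swap regret also stores a matrix of this size. \citet{LehrerSolan} studied
which sets are approachable by finite automata. Our question is how the
size of the automaton constrains the speed of approach.

Calibrated forecasters were first constructed by \citet{FosterVohra}.
\citet{Foster99} and \citet{MannorStoltz} derived them from
approachability, and \citet{Perchet09} gave the converse reduction.
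\citet{AbernethyMannor} asked for efficient forecasters beyond two
outcomes. The closest work to ours is that of \citet{MSA07}, who asked how
far memory efficiency is compatible with calibration on all sequences.
Their low-memory tracking forecast is weakly calibrated on all binary
sequences. With more outcomes, their guarantee needs assumptions on the
sequence.

\citet{Peng25} and \citet{FGMS25} studied calibration when the dimension
is large compared with $1/\eps$; see also \citet{FM26}. In that regime,
$\exp(\mathrm{poly}(1/\eps))$ rounds are necessary regardless of memory
\citep{FGMS25}. These works build on the swap regret algorithms of
\citet{DDFG24} and \citet{PR24}, from which we borrow the use of
geometrically spaced time scales. We also borrow the use of cutting planes
to find a good sparse mixture, which appears in
\citet{PapadimitriouRoughgarden} and \citet{Zhang25}. There the cuts solve
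one fixed problem. Here each cut is an error vector that changes while it
is being used, and almost all cuts are eventually forgotten.

Memory bounds for external regret were studied by \citet{SWXZ22},
\citet{PengZhang} and \citet{PR23}, and for deterministic learners by
\citet{WZZ23}. Those bounds concern memory smaller than a single loss
vector. Our lower bound applies to learners that can store many entire
loss vectors.

\section{Preliminaries}

\paragraph{Notation.} Logarithms are in base $2$, and
$[n]=\{1,\dots,n\}$. We write $\norm{\cdot}$ for the Euclidean norm. For a
convex body $\sL\subset\Rset^m$, $\norm{\cdot}_\sL$ is the norm with unit
ball $\sL-\sL$, so $\sL$ has diameter $1$ in this norm. Routine proofs are
in Appendix~\ref{app:omitted}. The geometric facts (G1)--(G4) that we cite
are stated in Appendix~\ref{app:geometry}.

\subsection{Approachability with bounded memory}

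An \emph{instance} consists of a compact convex action set
$\sP\subset\Rset^n$, a convex body $\sL\subset\Rset^m$, and a biaffine
payoff $u\colon\sP\times\sL\to[-1,1]^d$. We assume Blackwell's condition:
each $\ell\in\sL$ has a response $\beta(\ell)\in\sP$ with
$u_i(\beta(\ell),\ell)\le0$ for all $i$. The regret after $T$ rounds is
\[
\Reg=\max\Bigl(0,\ \max_{i\in[d]}\sum_{t=1}^Tu_i(p_t,\ell_t)\Bigr).
\]

An \emph{$S$-bit learner} has a state $s_t\in\{0,1\}^S$, with $s_1$ fixed.
Its action $p_t$ is an arbitrary function of $(t,s_t)$, and $s_{t+1}$ is
an arbitrary function of $(t,s_t,\ell_t)$. The clock and the computation
within a round are free. This strengthens the lower bound. Our algorithms
have enough memory to store the clock.

\subsection{Calibration}

An \emph{$S$-bit forecaster} is defined in the same way, except that it
outputs a finitely supported distribution $\mu_t$ on $\sL$. Its
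calibration error is
\[
\Cal=\sum_{q\in\sL}\Bigl\lVert\sum_{t=1}^T\mu_t(q)(\ell_t-q)\Bigr\rVert_\sL .
\]
We let $T^*(\sL,\eps,S)$ be the least $T\ge1$ for which some $S$-bit
forecaster has $\Cal\le\eps T$ on every sequence in $\sL^T$. This quantity
is invariant under affine changes of coordinates. The standard reductions
between calibration and approachability preserve memory.

\begin{lemma}\label{lem:equiv}
An $S$-bit forecaster over $\sL$ gives, for every instance with loss set
$\sL$, an $S$-bit learner with $\Reg\le2\Cal$. Conversely, for each
$\eps\in(0,1]$ there is an instance with loss set $\sL$ and
$n\le(3/\eps)^m$ in which every $S$-bit learner is an $S$-bit forecaster
with $\Cal\le4\Reg+2\eps T$.
\end{lemma}

\begin{lemma}\label{lem:restart}
If $T^*(\sL,\eps,S)\le\eps T$, then some $S$-bit forecaster guarantees
$\Cal\le2\eps T$ at horizon $T$.
\end{lemma}
\begin{proof}
Restart an optimal forecaster every $T^*$ rounds. The error is subadditive
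over the blocks, and the final incomplete block contributes at most $T^*$.
\end{proof}

\section{Main Results}

Sections~\ref{sec:search} and~\ref{sec:alg} prove the upper bounds.
Sections~\ref{sec:setup}--\ref{sec:adversary} prove the lower bound.

\subsection{Cutting-plane searches}\label{sec:search}

Suppose that a forecast $q$ has accumulated the error vector $g$. To first
order, playing $q$ increases this error only if
$\tri{g,\ell-q}>0$. If these halfspaces have no common point, some mixture
of the forecasts is safe against every loss. The full table of errors
contains such a family of halfspaces, up to discretization. A
cutting-plane method finds a much smaller one.

A \emph{$(W,D,\gamma)$-search} for $\sL$ is a deterministic procedure with
$D$ stages. At each stage it names $W$ points of $\sL$, as a function of
the earlier answers. Each named point $q$ receives an arbitrary answer
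$g\in\Rset^m$. Whatever the answers, at the end
\begin{equation}\label{eq:search}
\text{every $\ell\in\sL$ satisfies }\tri{g,\ell-q}\le\gamma\norm g
\text{ for some answered pair }(q,g).
\end{equation}

\begin{lemma}\label{lem:search}
Let $\sL$ have Euclidean diameter at most $1$, and let
$\gamma,\eta\in(0,1/2]$. There are searches with
\begin{enumerate}
\item[(i)] $W=1$ and $D=O(m\log(1/\gamma))$;
\item[(ii)] $W=O(m^{4m}\eta^{-2})$ and
$D=\lfloor m\log(1/\gamma)/\log(1/\eta)\rfloor+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sK$ be the set of $\ell\in\sL$ with $\tri{g,\ell-q}\ge0$ for all
pairs so far. If some $\ell^*$ violates \eqref{eq:search}, then every
answer is nonzero and $\sK$ contains $\ell^*+\gamma(\sL-\ell^*)$. We may
therefore assume that the answers are nonzero, and it suffices to reach
$\vol(\sK)<\gamma^m\vol(\sL)$. Any remaining stages name arbitrary points.

For (i), name the centroid of $\sK$. By (G2), each stage multiplies the
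volume by at most $1-1/e$.

For (ii), use (G3) to name $W$ points that meet every open ellipsoid in
$\sK$ of volume at least $\eta m^{-m}\vol(\sK)$. The new set $\sK'$ has no
named point in its interior, since each such point lies on one of the
cutting hyperplanes. By (G1), $\vol(\sK')<\eta\vol(\sK)$.
\end{proof}

\subsection{A forecaster that stores only one search}\label{sec:alg}

The forecaster keeps one transcript of a search, and uses accumulated
errors as the answers. When an answer is refreshed, all later stages are
rebuilt and their errors are forgotten. We keep these errors small
compared with the time between refreshes.

Fix a $(W,D,\gamma)$-search with $\gamma\le1/10$, and set
\[
B=\lceil10WD/\gamma\rceil,\qquad T=B^{4D},\qquad
\tau_k=T/B^{2k},\qquad R_k=B\tau_k .
\]
Stage $k\in[D]$ holds $W$ \emph{entries}. Entry $i$ consists of a point
$q_i$, an error $e_i$ and a snapshot $g_i$. We write $R(i)=R_k$ if it
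belongs to stage $k$. The points can be recomputed from the snapshots, so
only the $e_i$ and $g_i$ are stored.

\begin{algorithm2e}[ht]
\For{$t\leftarrow1$ \KwTo $T$}{
 \For{$k\leftarrow1$ \KwTo $D$}{
  If $\tau_{k-1}$ divides $t-1$, replace stage $k$ by new entries with
  $e_i=0$, at the points that the search names when its earlier answers
  are the snapshots of stages $1,\dots,k-1$\;
  If $\tau_k$ divides $t-1$, set $g_i\leftarrow e_i$ for all entries of
  stage $k$\;
 }
 Let $w_i=(\norm{e_i}^2-R(i)^2)_+/R(i)^4$ and
 $v_i(\ell)=\ell-q_i-3\gamma e_i/R(i)$\;
 Choose a distribution $\lambda$ on the entries with
 $\sum_i\lambda_iw_i\tri{e_i,v_i(\ell)}\le0$ for all $\ell\in\sL$\;
 Output $\mu_t=\sum_i\lambda_i\delta_{q_i}$ and receive $\ell_t$\;
 Set $e_i\leftarrow e_i+\lambda_iv_i(\ell_t)$, rounding each coordinate to
 a multiple of $1/(mT^2)$.
}
\caption{Forecasting from a cutting-plane search}\label{alg:main}
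\end{algorithm2e}

\begin{theorem}\label{thm:alg}
If $\sL$ has Euclidean diameter at most $1$, then
Algorithm~\ref{alg:main} is well defined, stores $O(mWD\log(mT))$ bits,
and satisfies
\[
\sum_q\Bigl\lVert\sum_{t=1}^T\mu_t(q)(\ell_t-q)\Bigr\rVert\le6\gamma T .
\]
\end{theorem}
\begin{proof}
Let $\psi(z)=(\norm z^2-1)_+^2$ and $\Psi=\sum_i\psi(e_i/R(i))$, where the
sum is over the current entries. We show by induction that the algorithm
is well defined and that $\Psi\le t/T$ after round $t$. While $\Psi\le1$,
we have $\norm{e_i}\le\sqrt2R(i)$ and $\norm{v_i(\ell)}\le3/2$. Each error
then moves by at most $2$ per round.

We first show that $\lambda$ exists. If some $w_i=0$, put all the mass on
that entry. Otherwise $\norm{e_i}>R(i)$ for all $i$. A snapshot at stage
$k$ is at most $\tau_k$ rounds old, so
$\norm{e_i-g_i}\le2\tau_k\le\gamma R(i)$. Whenever a snapshot changes, all
later stages are rebuilt. The pairs $(q_i,g_i)$ therefore form a
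transcript of the search. By \eqref{eq:search}, for each $\ell$ some entry
satisfies
\[
\tri{e_i,\ell-q_i}\le\gamma\norm{g_i}+\gamma R(i)
\le3\gamma\norm{e_i}\le3\gamma\norm{e_i}^2/R(i),
\]
that is, $\tri{e_i,v_i(\ell)}\le0$. These expressions are affine in
$\ell$, so the minimax theorem gives $\lambda$.

Next we bound the growth of $\Psi$. Replacing entries cannot increase it.
The gradient of $\Psi$ in $e_i$ is $4w_ie_i$, so the update has a
nonpositive first-order effect. On the ball $\norm z\le2$, which contains
all the relevant points, $\nabla\psi$ is $44$-Lipschitz and has norm at
most $24$. Since $R(i)\ge R_D=B\sqrt T$ and $B\ge100WD$, the update and
the rounding increase $\Psi$ by at most
\[
22\sum_i\frac{4\lambda_i^2}{R_D^2}+\frac{24WD}{R_DT^2}\le\frac1T .
\]
This completes the induction. The memory bound follows because all stored
vectors have norm at most $2T$.

Finally, consider an entry of stage $k$ that receives total mass $M$
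during its lifetime. Its true error $\sum_t\lambda_i(\ell_t-q_i)$ differs
from its last stored error by the terms $3\gamma\lambda_ie_i/R_k$ and by
the roundings. Its norm is therefore at most $2R_k+5\gamma M$. Stage $k$
creates $WT/\tau_{k-1}$ entries in all, and $R_k/\tau_{k-1}=1/B$. Summing
over all entries gives $2WDT/B+5\gamma T\le6\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By (G1) for $\sL-\sL$, we can choose coordinates with
$\norm v\le\norm v_\sL\le\sqrt m\norm v$. Take
$\gamma=\eps/(10\sqrt m)$, so that Theorem~\ref{thm:alg} gives
$\Cal\le\eps T$. We have $\log T=4D\log B$, and the memory is
$O(mWD^2\log B)$.

For (a), use Lemma~\ref{lem:search}(i). Then $W=1$,
$D=O(m\log(m/\eps))$ and $\log B=O(\log(m/\eps))$.

For (b), use Lemma~\ref{lem:search}(ii) with $\eta=S^{-1/8}$. For large
$C$, the assumptions imply $W\le\sqrt S$ and $m\le1/\eps$. Hence
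$D=O(m\log(1/\eps)/\log S)$ and $\log B=O(\log(1/\eps))$. The memory is
$O(m^3\sqrt S\log^3(1/\eps))$, which is at most $S$.
\end{proof}

\subsection{The setting of the lower bound}\label{sec:setup}

The adversary will move along parabolas, at many scales at once. We first
show that, over a typical stretch of time, a calibrated forecaster with
little memory leaves error in only a few places. We then show that the
adversary can use this to stay, with few moves, in a place that has almost
no error. To keep that error small, the forecaster must locate the loss at
the next finer scale. At the finest scale it cannot.

Assume the hypothesis of Theorem~\ref{thm:main}(c), with $c$ sufficiently
small. Define
\[
\Lambda=\lfloor\eps^{-1/20}\rfloor,\quad N=4S^2,\quad A=N^2,\quad
H=\Bigl\lfloor\frac{\log(\Lambda/2)}{\log(16A)}\Bigr\rfloor,\quad
r=\lfloor m/2\rfloor,\quad D=rH .
\]
The time scales are now $\tau_j=\Lambda^{3(D-j)}$ for $0\le j\le D$, and
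$T=\tau_0$. Since $2\le m\log(1/\eps)\le S\le\eps^{-c}$, we have
\begin{equation}\label{eq:params}
\begin{gathered}
H\ge11,\qquad H=\Omega\bigl(\log(1/\eps)/\log S\bigr),\qquad D\le S,\\
2\log T\le S^2,\qquad \max(100,\,A,\,D,\,m^{3/2})\le\Lambda .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:lower}
No $S$-bit forecaster guarantees $\Cal\le2\eps T$ at this horizon.
\end{theorem}

This implies Theorem~\ref{thm:main}(c). Indeed, Lemma~\ref{lem:restart}
then gives $T^*>\eps T$, so
\[
\log T^*\ge(3D-21)\log\Lambda\ge D\log\Lambda
=\Omega\bigl(m\log^2(1/\eps)/\log S\bigr).
\]

Suppose from now on that such a forecaster exists. By (G1), we can choose
coordinates in which $[0,1]^m\subseteq\sL$ and $\sL$ has
$\ell_\infty$-diameter at most $m^{3/2}\le\Lambda$. A \emph{block} is a
set of consecutive rounds. For a block $I$ and a set $U\subseteq\sL$,
define the \emph{residual}
\[
\Res_I(U)=\sum_{t\in I}\sum_{q\in U}\mu_t(q)(\ell_t-q).
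\]
The \emph{mass} on $U$ during $I$ is $\sum_{t\in I}\mu_t(U)$. A mass $M$
changes each coordinate of the residual by at most $\Lambda M$.

Let $\eps_0=\Lambda^{-17}$, which is at least $2\Lambda\eps$. On every
loss sequence,
\begin{equation}\label{eq:final}
\sum_U\norm{\Res_{[T]}(U)}_\infty\le\eps_0T
\qquad\text{for any family of disjoint sets }U.
\end{equation}
A single set obeys the same bound at all earlier times:
\begin{equation}\label{eq:prefix}
\norm{\Res_{[t]}(U)}_\infty\le\eps_0T\qquad(t\le T).
\end{equation}
To see this, continue the sequence after round $t$ by always choosing the
mean of the current forecast distribution conditioned on $U$, or any loss
if $U$ has no mass. This leaves the residual unchanged, and
\eqref{eq:final} applies.

\paragraph{Intervals and levels.}
Name the first $2r$ coordinates $a_1,b_1,\dots,a_r,b_r$. For each
$i\in[r]$, take a tree of intervals of depth $H$ with root $[0,1]$. An
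interval of radius $\rho$ has $2A$ children of radius $\rho'=\rho/(16A)$.
Their centers are spaced $4\rho'$ apart, symmetrically about the center of
the parent. From left to right, the children carry the labels
$(1,0),(1,1),\dots,(A,0),(A,1)$. We call the two parts of a label its
\emph{slot} and its \emph{bit}. The following facts are immediate:
\begin{itemize}
\item every radius is at least $1/\Lambda$;
\item in one tree, distinct intervals of radius $\rho$ have centers at
least $4\rho$ apart;
\item all descendants of an interval of radius $\rho$ have their centers
within $\rho/2$ of its center.
\end{itemize}
The intervals at depth $h\ge1$ of tree $i$ form \emph{level}
$j=(i-1)H+h\in[D]$. Each level has at most $\Lambda$ intervals.

\paragraph{Caps and scores.}
For an interval $J$ of tree $i$, with center $z$ and radius $\rho$, let
\[
\phi_J(q)=b_i(q)-2z\,a_i(q)+z^2,\qquad
C(J)=\{q\in\sL:\ |a_i(q)-z|\le\rho,\ \phi_J(q)\le\rho^2\}.
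\]
The function $\phi_J$ is affine, and its linear part has $\ell_1$-norm at
most $3$. On the parabola $b_i=a_i^2$ it equals $(a_i-z)^2$. The
\emph{caps} $C(J)$ of one level are disjoint. The complement of $C(J)$ is
the union of the three \emph{sides} of $J$:
\[
\{a_i<z-\rho\},\qquad\{a_i>z+\rho\},\qquad
\{|a_i-z|\le\rho,\ \phi_J>\rho^2\}.
\]
Level $0$ consists of one dummy interval, whose cap is $\sL$.

Let $J$ be at level $j<D$. A \emph{test set} of $J$ is a set $C(J)\cap Z$,
where $Z$ is a side of any interval at level $j+1$. Each level has at most
$3\Lambda^2$ test sets. The \emph{score} of $J$ over a block $I$ is the
maximum of $\norm{\Res_I(U)}_\infty$ over its test sets $U$.

\paragraph{Admissible losses.}
We will fix a table $\theta\colon[D]\times[A]\to\{0,1\}$. An interval at
level $j$ with slot $\sigma$ is \emph{banned} if its bit differs from
$\theta(j,\sigma)$. Given slots $\sigma_1,\dots,\sigma_D$, descend each
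tree along the labels $(\sigma_j,\theta(j,\sigma_j))$. This selects one
\emph{current} interval $J_j$ at each level, and none of them is banned.
Let $x_i$ be the center of the leaf reached in tree $i$. The corresponding
\emph{admissible loss} has $(a_i,b_i)=(x_i,x_i^2)$ for all $i$. If $m$ is
odd, its last coordinate is $0$.

\subsection{Errors can be left in only a few places}\label{sec:sparse}

Set $h_j=\tau_j/\Lambda^9$ and $\kappa_j=h_j/(4\Lambda^2)$. For
$1\le j<D$, call a block \emph{$j$-rich} if $N$ intervals of level $j$,
with distinct slots, all have score at least $2\kappa_j$ over it. The next
lemma is the only place where the memory bound is used.

\begin{lemma}\label{lem:rich}
There is a table $\theta$ such that, on every sequence of admissible
losses and for every $1\le j<D$, any family of disjoint $j$-rich blocks
has at most $T/(\Lambda^2\tau_j)$ members.
\end{lemma}
\begin{proof}
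Consider a block $I$ and states $s,s'$ such that some losses on $I$ take
the forecaster from $s$ to $s'$. Fix one such loss sequence, and call it
the \emph{representative} of $(I,s,s')$. It need not be admissible. For
each $j$, if the representative gives score at least $\kappa_j$ to $N$
intervals of level $j$ with distinct slots, fix one such list of
intervals.

Under a uniformly random table, a fixed list has no banned interval with
probability $2^{-N}$. By \eqref{eq:params}, there are at most
$T^24^SD<2^N$ lists. We can therefore fix $\theta$ so that every list
contains a banned interval.

Now take an admissible sequence and disjoint $j$-rich blocks
$I_1,\dots,I_k$. Compare each block with the representative that has the
same endpoints and the same initial and final states.

First, the two runs usually have similar residuals. Fix a test set of
level $j$ and a coordinate. Let $\Delta_\nu$ be that coordinate of the
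residual on $I_\nu$ under the representative, minus its actual value.
Substituting representatives for any of the blocks leaves the forecaster's
behavior outside those blocks unchanged. Make the substitution once for
all blocks with $\Delta_\nu>0$, and once for all blocks with
$\Delta_\nu<0$. Both resulting sequences satisfy \eqref{eq:final}, so
$\sum_\nu|\Delta_\nu|\le2\eps_0T$. There are at most $3\Lambda^3$ choices
of test set and coordinate. Hence at most $12\Lambda^3\eps_0T/\kappa_j$
blocks have $|\Delta_\nu|\ge\kappa_j/2$ for some choice. Call the other
blocks \emph{faithful}.

Second, banned caps receive little mass. Let $J$ be a banned interval of
level $j$ and radius $\rho$. Every admissible loss has
$\phi_J(\ell)\ge9\rho^2$, while $\phi_J\le\rho^2$ on $C(J)$. A total mass
$M$ on $C(J)$ thus forces
$3\norm{\Res_{[T]}(C(J))}_\infty\ge8M/\Lambda^2$. By \eqref{eq:final}, the
banned caps of level $j$ together receive mass at most
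$\Lambda^2\eps_0T$.

The representative of a faithful rich block has $N$ scores of at least
$\kappa_j$, in distinct slots. It therefore has a list, and that list
contains a banned interval. The actual score of this interval is at least
$\kappa_j/2$, so its cap receives mass at least $\kappa_j/(2\Lambda)$
during the block. There are thus at most $2\Lambda^3\eps_0T/\kappa_j$
faithful blocks. Altogether,
\[
k\le\frac{14\Lambda^3\eps_0T}{\kappa_j}
=\frac{56\,T}{\Lambda^3\tau_j}\le\frac{T}{\Lambda^2\tau_j}.\qedhere
\]
\end{proof}

\subsection{The adversary}\label{sec:adversary}

Fix the table from Lemma~\ref{lem:rich}. Once an interval has a large
score, the adversary can preserve much of it by staying on the appropriate
side of that interval.

\begin{lemma}\label{lem:lock}
Suppose that an interval $J$ of level $j\in[D-1]$ has score at least $h_j$
over $[t_0,t]$. There is a direction, left or right, determined by the
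play up to round $t$, with the following property. If the current
level-$j$ interval lies in that direction from $J$ throughout $(t,t']$,
then $J$ has score at least $2\kappa_j$ over $[t_0,t']$.
\end{lemma}
\begin{proof}
Let $J$ belong to tree $i$, and let $U$ attain its score. Choose right if
the $a_i$-coordinate of $\Res_{[t_0,t]}(U)$ is nonnegative, and left
otherwise. Let $M$ be the mass on $U$ during $(t,t']$. If
$M\le h_j/(2\Lambda)$, the residual still has $\ell_\infty$-norm at least
$h_j/2$. Otherwise, note that every new term $a_i(\ell)-a_i(q)$ has the
chosen sign and has magnitude at least $2/\Lambda$. The $a_i$-coordinate
then ends with magnitude at least $2M/\Lambda\ge h_j/\Lambda^2$.
\end{proof}

For $j<D$, divide time into consecutive \emph{$j$-episodes} of length
$\tau_j$. For $1\le j<D$, the adversary controls $\sigma_j$ by a rule in
the spirit of the monotone subsequence theorem of \citet{ES35}. Divide the
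$A=N^2$ slots into $N$ consecutive groups of $N$. Start each $j$-episode
at the rightmost slot of the first group. Before each round, as long as
the episode is not \emph{exhausted} and the current interval $J_j$ has
score at least $h_j$ over the elapsed part of the episode, take its
direction from Lemma~\ref{lem:lock} and act as follows.
\begin{itemize}
\item If the direction is left, move one slot left within the group.
\item If it is right, move to the rightmost slot of the next group.
\item If the required move does not exist, declare the episode exhausted
and keep $\sigma_j$ fixed until the episode ends.
\end{itemize}
These rules are applied in the order $j=1,\dots,D-1$. The adversary then
chooses $\sigma_D\in\{1,2\}$ so that
\begin{equation}\label{eq:bottom}
\mu_t(C(J_D))\le1/2 .
\end{equation}
This is possible because $\mu_t$ is determined by the past and the two
candidate caps are disjoint. The adversary plays the resulting admissible
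loss.

\begin{lemma}\label{lem:level}
For each $0\le j<D$, with $J_j$ and $J_{j+1}$ denoting the intervals that
are current in round $t$,
\[
\sum_{t=1}^T\mu_t\bigl(C(J_j)\setminus C(J_{j+1})\bigr)\le6T/\Lambda^2 .
\]
\end{lemma}
\begin{proof}
A \emph{$j$-segment} is a maximal block inside a $j$-episode on which
$\sigma_1,\dots,\sigma_j$ are constant. The $D$-segments are single
rounds. No rule returns to a slot within an episode, so the number of
$j$-segments is at most
\begin{equation}\label{eq:segments}
\sum_{k=0}^jAT/\tau_k\le2\Lambda T/\tau_j .
\end{equation}

We discard three sets of rounds. The first two are empty when $j=0$.

First, discard the $j$-episodes that are not contained in one
$(j-1)$-segment. By \eqref{eq:segments}, they cover at most
$2\Lambda T\tau_j/\tau_{j-1}=2T/\Lambda^2$ rounds.

Second, discard the remaining $j$-episodes that become exhausted. In such
an episode, all the level-$j$ intervals visited are siblings. At the
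moment of exhaustion there are two cases. Either all $N$ slots of one
group have given the direction left, or one slot in each of the $N$ groups
has given the direction right. In both cases, the adversary has respected
each of these $N$ directions ever since receiving it. By
Lemma~\ref{lem:lock}, the elapsed part of the episode is $j$-rich. By
Lemma~\ref{lem:rich}, these episodes cover at most $T/\Lambda^2$ rounds.

Third, discard the last round of every $j$-segment. Since
$\tau_j\ge\Lambda^3$, this removes at most $2T/\Lambda^2$ rounds.

Both just before and just after any remaining round, its interval $J_j$
has score less than $h_j$ over the elapsed part of the episode. For
$j\ge1$ this follows from the adversary's rule. For $j=0$ it follows from
\eqref{eq:prefix}, because $\eps_0T<h_0$.

What remains of a $(j+1)$-segment is a block $I$, possibly empty, on which
$J_j$ and $J_{j+1}$ are fixed. For each side $Z$ of $J_{j+1}$, the set
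$U=C(J_j)\cap Z$ is a test set of $J_j$. Subtracting two residuals
measured from the start of the episode gives
$\norm{\Res_I(U)}_\infty\le2h_j$.

Let $J_{j+1}$ belong to tree $i$, with center $z$ and radius $\rho$.
Throughout $I$ we have $|a_i(\ell_t)-z|\le\rho/2$. On each of the first
two sides, $a_i(\ell_t)-a_i(q)$ has a fixed sign and magnitude at least
$1/(2\Lambda)$. The mass on the corresponding set $U$ is therefore at most
$4\Lambda h_j$. On the third side,
$\phi_{J_{j+1}}(q)-\phi_{J_{j+1}}(\ell_t)\ge3/(4\Lambda^2)$, so the mass
is at most $8\Lambda^2h_j$. The mass on $C(J_j)\setminus C(J_{j+1})$
during $I$ is thus at most $16\Lambda^2h_j$.

By \eqref{eq:segments}, the remaining rounds contribute at most
\[
\frac{2\Lambda T}{\tau_{j+1}}\cdot16\Lambda^2h_j
=\frac{32T}{\Lambda^3}\le\frac T{\Lambda^2}.
\]
The discarded rounds contribute at most $5T/\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
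Since $C(J_0)=\sL$, every forecast outside $C(J_D)$ lies in
$C(J_j)\setminus C(J_{j+1})$ for some $j<D$. By \eqref{eq:bottom} and
Lemma~\ref{lem:level}, $T/2\le6DT/\Lambda^2\le6T/\Lambda$. This
contradicts $\Lambda\ge100$.
\end{proof}

\section{Applications}

\subsection{The optimal regret for a given memory}

\begin{corollary}\label{cor:rate}
Fix a convex body $\sL$ of dimension $m\ge2$. For large $T$ and
$\log^{C+1}T\le S\le T$, the optimal calibration error of an $S$-bit
forecaster is $T\exp(-\Theta(\sqrt{\log T\log S}))$. The same holds for
the optimal regret of an $S$-bit learner, in the worst case over instances
with loss set $\sL$. The implied constants depend only on $m$.
\end{corollary}
\begin{proof}
Let $\xi=\sqrt{\log T\log S}$, which lies between $\log S$ and $\log T$,
and set $\eps=2^{-\alpha\xi}$. For a large constant $\alpha$,
Theorem~\ref{thm:main}(c) applies and gives
$\log T^*\ge cm\alpha^2\log T>\log T$. For a small constant $\alpha$, use
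Theorem~\ref{thm:main}(b) with $\min(S,\lfloor1/\eps\rfloor)$ bits. It
gives $\log T^*=O(m\alpha\log T)$, so $T^*\le\eps T$ and
Lemma~\ref{lem:restart} applies. Lemma~\ref{lem:equiv}, used with accuracy
$\eps/6$ for the converse, transfers both bounds to regret.
\end{proof}

For example, consider swap regret in a game with payoffs in $[0,1]$, where
the learner has $n$ actions and the opponent has a constant number. This
is an instance whose loss set is a simplex of constant dimension. For
every $\alpha\in(0,1]$, a learner with $T^\alpha$ bits achieves swap
regret $T^{1-\Omega(\sqrt\alpha)}$, however large $n$ is.

The lower bound also limits any further compression of the
$nm$-dimensional state. For $m=2$, the instance of Lemma~\ref{lem:equiv}
has $n=O(\eps^{-2})$. Any learner that reaches accuracy $\eps$ on it in
$\mathrm{poly}(n)$ rounds needs $n^{\Omega(1)}$ bits.

\subsection{Efficient calibration with many outcomes}

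We now charge for all computation and use the classical protocol. In each
round the forecaster draws a single forecast $\hat q_t$ in the simplex
$\Delta_K$. The adversary chooses a vertex $\ell_t$ of the simplex,
knowing everything except the current draw.

\begin{theorem}\label{thm:efficient}
For $K\ge2$ and integer $1/\eps\ge2$, there is a forecaster that uses
$\mathrm{poly}(K,\log(1/\eps))$ space and time per round and satisfies
\[
\mathbb E\sum_q\Bigl\lVert\sum_{t\le T:\ \hat q_t=q}(\ell_t-q)
\Bigr\rVert_1\le\eps T
\qquad\text{for all }T\ge\exp\bigl(O(K^2\log^2(K/\eps))\bigr).
\]
\end{theorem}
\begin{proof}
Drop the last coordinate and halve the others. The simplex becomes a body
$\sL\subset\Rset^{K-1}$ of diameter at most $1$. The original
$\ell_1$-norm is at most $4\sqrt K$ times the new Euclidean norm. Take
$\gamma=\eps/(64K)$.

As the search, use the ellipsoid method (G4) with target volume
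$\gamma^{K-1}\vol(\sL)/2$. A center outside $\sL$ is cut by a violated
facet. A center inside $\sL$ is a named point. The volume argument of
Lemma~\ref{lem:search} shows that this is a search with $W=1$ and
$D=O(K^2\log(K/\eps))$. The distribution $\lambda$ in
Algorithm~\ref{alg:main} solves a rational linear program with one
constraint per vertex. All numbers have polynomial length, and so does the
clock, which runs up to $T_0=B^{4D}$.

Draw an entry from $\lambda$ and announce its point. For each entry, the
difference between its sampled error and its true error is a martingale.
Its second moment is at most the expected mass of the entry. At most
$DT_0/\tau_{D-1}\le\sqrt{T_0}$ entries are ever created. By the
Cauchy--Schwarz inequality, sampling adds at most
$T_0^{3/4}\le\gamma T_0$ to the expected error. Sampling to total
variation accuracy $\gamma/2$ takes polynomially many coin flips and adds
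at most another $\gamma T_0$.

The expected $\ell_1$-error over $T_0$ rounds is thus at most
$32\sqrt K\gamma T_0\le\eps T_0/2$. Restarting every $T_0$ rounds proves
the claim for all $T\ge4T_0/\eps$.
\end{proof}

\subsection{The contrast with one dimension}\label{sec:one}

The condition $m\ge2$ in Theorem~\ref{thm:main}(c) is necessary. The
following bound comes from randomly rounding a tracking forecast of the
kind studied by \citet{MSA07}. We include its short proof in the appendix.

\begin{lemma}\label{lem:one}
For some $S=O(\log(1/\eps))$, we have $T^*([0,1],\eps,S)=O(\eps^{-4})$.
\end{lemma}

Lemma~\ref{lem:rich} explains the difference. On a line, a forecaster can
travel through points that the adversary never uses. It leaves the same
error at each of them, so the whole trail has a short description. On a
parabola, an unused place can be separated from all the losses by a line.
An error left there can never be repaired.

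Our lower bound replaces one block of losses by another that leads to the
same state. This step needs deterministic memory updates, which raises the
following question.

\begin{question}
Can randomized memory updates give polynomial calibration rates with
polylogarithmic memory in dimension two? Does it help to restrict the
losses to the vertices of a triangle?
\end{question}

\section{Conclusion}

The state of an approachability algorithm can be compressed far below the
matrix of cumulative products, to a size polynomial in the loss dimension
and the number of digits of accuracy. The cost is a quasi-polynomial
horizon. For deterministic learners this cost is unavoidable on every loss
set of dimension at least two. The upper and lower bounds count the same
quantities: about $m\log(1/\eps)/\log S$ stages of localization, each of
which multiplies the horizon by a power of $1/\eps$.

\appendix

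\section{Omitted proofs}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:equiv}}

\begin{proof}
Given a forecaster, play $p_t=\sum_q\mu_t(q)\beta(q)$. Let $f_{i,q}$ be
the linear part of $\ell\mapsto u_i(\beta(q),\ell)$. Since $|u_i|\le1$, we
have $|f_{i,q}(v)|\le2\norm v_\sL$. Since $u_i(\beta(q),q)\le0$,
\[
\sum_tu_i(p_t,\ell_t)\le
\sum_qf_{i,q}\Bigl(\sum_t\mu_t(q)(\ell_t-q)\Bigr)\le2\Cal .
\]

For the converse, let $Q\subset\sL$ be an $\eps$-net in
$\norm{\cdot}_\sL$ of size at most $(3/\eps)^m$. Let $F$ be a finite
subset of the dual unit ball with $\max_{f\in F}f(v)\ge\norm v_\sL/2$ for
all $v$. Let $\sP$ be the set of distributions on $Q$. For each map
$V\colon Q\to F$, include the constraint
\[
u_V(\mu,\ell)=\frac12\Bigl(\sum_{q\in Q}\mu(q)\,V(q)(\ell-q)-\eps\Bigr).
\]
The point mass at a nearest net point is a response to $\ell$. Maximizing
over $V$ gives $\Reg\ge\frac12(\Cal/2-\eps T)$.
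\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Let $k\ge2$ be an integer and $\eta=k^{-3}$. Start at $z_1=0$, and let
$z_{t+1}$ be $z_t+\eta(\ell_t-z_t)$ rounded to a multiple of $\eta^2$.
Give the forecast $i/k$ the weight $f_i(z_t)$, where
$f_i(z)=(1-|kz-i|)_+$ for $0\le i\le k$. An antiderivative $F_i$ of $f_i$
varies by at most $1/k$, and
\[
F_i(z_{t+1})-F_i(z_t)=\eta f_i(z_t)(\ell_t-z_t)+O(k\eta^2).
\]
Sum over $t$, take absolute values, and sum over $i$. Replacing $z_t$ by
$i/k$ costs at most $1/k$ per round. Hence
$\Cal=O(1/\eta+k^2\eta T+T/k)$. With $T=k^4$ this is $O(T/k)$, and it
remains to take $k$ to be a large multiple of $1/\eps$. The state $z_t$
occupies $O(\log k)$ bits.
\end{proof}

\section{General theorems from convex geometry}\label{app:geometry}

Let $\sK\subset\Rset^m$ be a convex body.
\begin{enumerate}
\item[(G1)] \citep{John} There is an ellipsoid $E\subseteq\sK$ whose
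dilation by $m$ about its center contains $\sK$. In particular,
$\vol(E)\ge m^{-m}\vol(\sK)$. If $\sK=-\sK$, then $E$ can be centered at
the origin and the factor $\sqrt m$ suffices.

\item[(G2)] \citep{Grunbaum} A halfspace whose boundary passes through the
centroid of $\sK$ contains at most a $1-1/e$ fraction of its volume.

\item[(G3)] \citep{HW87} For $\alpha\in(0,1/2]$, there is a set of
$O(m^2\alpha^{-1}\log(m/\alpha))$ points of $\sK$ that meets every open
ellipsoid $E\subseteq\sK$ with $\vol(E)\ge\alpha\vol(\sK)$. This is the
$\eps$-net theorem for the uniform measure on $\sK$, since ellipsoids have
VC dimension $O(m^2)$.

\item[(G4)] \citep[Theorem~3.2.1]{GLS} Start the central-cut ellipsoid
method from the unit ball, with a rational target volume $v\in(0,1/2]$.
After $O(m^2+m\log(1/v))$ cuts, it produces an ellipsoid of volume at most
$v$ that contains every point of the ball satisfying all the cuts. Its
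centers have $\mathrm{poly}(m,\log(1/v))$ bits. Its running time is
polynomial in $m$, $\log(1/v)$ and the bit length of the cuts.
\end{enumerate}

\end{document}
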